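\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{GEODEC: Computing Discrete Geodesics at the\\ Optimal Rate per Metric Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GEORCE algorithm of Rygaard and Hauberg computes a discrete geodesic with $T$ segments in dimension $d$ from one first-order evaluation of the metric per grid point and iteration. Its main theorem asserts a rate that becomes quadratic as $T\to\infty$. We determine the best rate that this budget allows. For $C^{r+2}$ metrics and non-conjugate end points, we give an algorithm that converges globally on all sufficiently fine grids. Each iteration uses at most $(1+\delta)T$ evaluations and $O(Td^2)$ operations, and multiplies the error by $O(\min\{1/T,(d/T)^r\})$, with no quadratic term. We prove a matching lower bound: for non-integer $\kappa$ and every sufficiently large fixed $d$, the smallest worst-case error of a deterministic algorithm with $\kappa T$ evaluations is $\Theta(T^{-1-r\lceil\kappa\rceil})$. The results extend to Finsler metrics. A change of algorithm is necessary, since on the round sphere the GEORCE step remains only linearly convergent as $T\to\infty$.
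\end{abstract}

\section{Introduction}

Distances, logarithms and means on a Riemannian manifold are all obtained from geodesics. To compute a geodesic from $a$ to $b$ in a chart with metric matrix $G$, one commonly minimizes the energy
\[
\cE(\gamma)=\int_0^1L(\gamma,\dot\gamma)\,ds,\qquad L(x,v)=\tfrac12v^\top G(x)v,
\]
after replacing the curve by a polygon with $T$ segments. When $G$ comes from a generative model or a statistical family, evaluating it is expensive. The basic question is then how much accuracy one evaluation can buy.

The GEORCE algorithm of Rygaard and Hauberg \cite{georce} evaluates $G$ and $\nabla_xL$ once per grid point, and spends $O(Td^3)$ operations per iteration. Their main result \cite[Theorem 11]{georce}, called asymptotic quadratic convergence, is a local bound on the error $e^{(i)}$ of the form\footnote{The displayed statement in \cite{georce} has the difference of two iterates on the left. Its proof concerns the error, and we use that reading.}
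\begin{equation}\label{eq:asym}
\norm{e^{(i+1)}}\le C\big(\Delta+\norm{e^{(i)}}\big)\norm{e^{(i)}},\qquad \Delta\to0\ \text{ as }T\to\infty.
\end{equation}
It assumes that a certain inverse matrix is bounded uniformly in $T$. Proposition~\ref{prop:georce} shows that this assumption fails for every bounded metric, and that the GEORCE step violates \eqref{eq:asym} on the sphere.

\textbf{In this paper}, we construct \textit{GEODEC} (GEOdesics by DEfect Correction), which uses the same information and goes beyond \eqref{eq:asym}. Let $G$ be of class $C^{r+2}$ with $r\ge1$, fix $\delta\in(0,1)$, and put
\begin{equation}\label{eq:Delta}
\Delta=\min\{1/T,\ (d/T)^r\}.
\end{equation}
After a start-up with $\delta T$ evaluations, an iteration needs at most $(1+\delta)T$ evaluations and $O(Td^2)$ operations, with no line search and no matrix inversion. For non-conjugate end points and large $T$, Theorem~\ref{thm:upper} proves \eqref{eq:asym} for the GEODEC step on a ball of fixed radius. It also proves that, from an arbitrary initial curve,
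\begin{equation}\label{eq:main}
\norm{e^{(0)}}\le CT^{-r-1},\qquad \norm{e^{(i+1)}}\le C\Delta\norm{e^{(i)}}\quad\text{for all }i\ge0 .
\end{equation}
The quadratic term is gone, so the whole contraction factor tends to zero with the mesh width. The limit is a strict local minimizer, and $C$ does not depend on $d$.

Theorem~\ref{thm:lower} shows that both powers of $T$ in \eqref{eq:main} are optimal among deterministic first-order methods. Together the two theorems give the minimax error $\Theta(T^{-1-r\lceil\kappa\rceil})$ for $\kappa T$ evaluations, when $\kappa$ is not an integer and $d$ is fixed and large enough (Corollary~\ref{cor:minimax}). They also show that no such method with $O(T)$ evaluations per iteration converges quadratically with constants independent of $d$.

\section{Background and related work}

\textbf{The discrete energy.} A grid $\tau$ is a partition $0=s_0<\dots<s_n=1$, with cell lengths $h_i=s_{i+1}-s_i$ and width $|\tau|=\max h_i$. Let $X_\tau$ be the set of continuous piecewise affine curves from $a$ to $b$, and $V_\tau$ the space of such curves that vanish at both ends. Define
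\[
J_\tau x(s)=(x(s_i),\dot x(s))\quad(s_i\le s<s_{i+1}),\qquad E_\tau(x)=\int_0^1L(J_\tau x)\,ds .
\]
The \emph{fine grid} is uniform with $h=1/T$, and for it we drop the subscript. Thus $Jx$ is the sequence $z_t=(x_t,v_t)$, $0\le t<T$, with $v_t=(x_{t+1}-x_t)/h$, and $E$ is $T/2$ times the objective of \cite{georce}.

We write $|\cdot|$ for the Euclidean norm and the induced norms of matrices and multilinear maps. For curves with $w(0)=0$ we put
\[
\norm{w}_p=\norm{\dot w}_{L^p},\qquad \norm w=\norm w_\infty,\qquad \ip ew=\int_0^1\dot e\cdot\dot w\,ds .
\]
Since $\sup|w|\le\norm w_1\le\norm w_2\le\norm w$, the norm $\norm\cdot$ controls both positions and velocities. Operator norms refer to $\norm\cdot$. The derivative of $g\in V_\tau$ has mean zero, so
\begin{equation}\label{eq:dual}
\norm g\le2\sup\{\ip gw:\ w\in V_\tau,\ \norm w_1\le1\}.
\end{equation}

\textbf{The gradient.} Let $f=(f^x,f^v)$ take values in $\R^d\times\R^d$ and be constant on cells. Define $K_\tau f\in V_\tau$ by $\ip{K_\tau f}w=\int f\cdot J_\tau w$ for all $w\in V_\tau$. By summation by parts, the slope of $K_\tau f$ on cell $i$ is
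\begin{equation}\label{eq:slope}
f^v_i-\sum_{j\le i}h_jf^x_j+\text{const},
\end{equation}
where the constant makes the mean slope zero. Hence $\norm{K_\tau f}\le4\sup|f|$, and $K_\tau f$ costs $O(nd)$ operations. The Sobolev gradient \cite{neuberger} of $E_\tau$ is
\[
R_\tau(x)=K_\tau\nabla L(J_\tau x).
\]
On the fine grid, $R(x)=0$ is equivalent to
\begin{equation}\label{eq:EL}
L_v(z_{t+1})-L_v(z_t)=hL_x(z_{t+1}),\qquad 0\le t\le T-2 .
\end{equation}
We include the undiscretized problem as the case $|\tau|=0$. There the curves are Lipschitz, $J_\tau x=(x,\dot x)$, $f$ is bounded, and the sum in \eqref{eq:slope} is an integral.

\textbf{The cost model.} An \emph{evaluation} at $(x,v)$ returns $L_{vv}=G(x)$ and $L_x(x,v)$. This is what GEORCE uses at one grid point, and it determines $L$ and $\nabla L$. Arithmetic is exact, and a symmetric eigenvalue problem of size $n$ counts as $O(n^3)$ operations.

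\textbf{Earlier work.} Rumpf and Wirth \cite{rw} study the convergence of discrete geodesics to continuous ones, and \cite{fm} extends GEORCE to Fr\'echet means. Newton's method has mesh-independent quadratic convergence \cite{abpr,dhv} at a cost linear in $T$ \cite{db}, but forming its Hessian by differences takes about $d$ evaluations per grid point.

The closest algorithms to ours are the two-grid methods of Brakhage and Atkinson \cite{brakhage,atkinson} and Hackbusch's multigrid method of the second kind \cite{hackbusch}. The principle that compactness yields a contraction factor tending to zero with the mesh width is theirs, and a local factor $O(1/T)$ is what that theory suggests here. We also use defect correction \cite{stetter}, hierarchical splitting \cite{yserentant}, difference quotients for Jacobian products \cite{kk}, and directions of negative curvature \cite{ms}. Our upper bound adds the exponent $r$ with $T+o(T)$ first-order evaluations, a start-up of optimal order, and global estimates with explicit dependence on $d$.

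Kacewicz \cite{kacewicz} studied the complexity of approximating the continuous solution of a boundary value problem, and lower bounds from unseen bumps are classical in that field. Our adversary is a resisting oracle \cite{ny} that works in rounds and changes the components not queried in the current round. Woodworth and Srebro \cite{ws} use this scheme for finite sums, in a dimension proportional to the number of queries. Here the dimension is independent of $T$. The hard metrics are Eisenhart lifts of potentials \cite{eisenhart}. We know of no earlier lower bound for the contraction factor of a geodesic solver.

\textbf{Limitations of the GEORCE step.} By \cite[Lemma 7]{georce}, the full GEORCE step is $x^+=x-N(x)^{-1}R(x)$, where $N(x)e=K(0,G(x_t)\dot e)$. Theorem 11 of \cite{georce} assumes that $\mathsf K^{-1}$ is bounded in the maximum norm uniformly in $T$, where
\[
\mathsf K=\begin{pmatrix}\mathsf Q&\mathsf A^\top\\ \mathsf A&0\end{pmatrix}.
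\]
The block diagonal matrix $\mathsf Q$ acts on $(x_t,u_t)$ by $\operatorname{diag}(0,2G_t)$, where $G_t$ is the metric at the current node $t$. The matrix $\mathsf A$ has the rows $x_{t+1}-x_t-u_t$, $x_0$ and $x_T$.

\begin{proposition}\label{prop:georce}
(i) If $|G_t|\le\Lambda$ for all $t$, then the maximum norm of $\mathsf K^{-1}$ is at least $\lfloor T/2\rfloor/(2\Lambda)$.

(ii) On the unit sphere in longitude and latitude, let $a=(0,0)$ and $b=(\omega,0)$ with $0<\omega<\pi$. Let $x^*_t=(\omega th,0)$ and $w_t=(0,\sin\pi th)$. The full GEORCE step maps $x^*+\epsilon w$ to $x^*+\theta_T\epsilon w+O(\epsilon^2)$, where $\theta_T\ge\omega^2/\pi^2$ and the remainder is uniform in $T$. Hence \eqref{eq:asym} fails, both in $\norm\cdot$ and in the maximum norm.
\end{proposition}

\begin{proof}
(i) Apply $\mathsf K$ to $x_t=\min(t,T-t)e_1$, $u_t=x_{t+1}-x_t$, with zero multipliers. This vector has maximum norm $\lfloor T/2\rfloor$. The only nonzero entries of its image are those of $2G_tu_t$.

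(ii) Here $G=\operatorname{diag}(\cos^2\phi,1)$, where $\phi$ is the latitude. So $R(x^*)=0$, $N(x^*)=I$, and $\ip{R'(x^*)e}e=\norm e_2^2-\omega^2h\sum_t\phi_t^2$, where $\phi_t$ is the second component of $e_t$. It follows that $(I-R'(x^*))w=\theta_Tw$ with $\theta_T=\omega^2/(2T\sin\frac{\pi}{2T})^2$. This is the largest eigenvalue, so $x^*$ is a strict local minimizer for large $T$. Finally, $N(x^*+\epsilon w)=I+O(\epsilon)$ and $R(x^*+\epsilon w)=\epsilon R'(x^*)w+O(\epsilon^2)$ uniformly in $T$, by \eqref{eq:slope}.
\end{proof}

\section{GEODEC}

Fix an integer $r\ge1$, a number $\delta\in(0,1)$, and a Lipschitz initial curve $\gamma_0$ from $a$ to $b$. We work in one chart, which we take to be $\R^d$. A metric on a smaller chart can be blended with the Euclidean metric outside a compact region of interest.

\begin{assumption}[Regularity]\label{as:reg}
For some $\Lambda\ge1$, the metric is $C^{r+2}$ with $G\succeq I/\Lambda$ and $|D^jG|\le\Lambda$ for $0\le j\le r+2$. Moreover $|b-a|\ge1/\Lambda$ and $|\dot\gamma_0|\le\Lambda$.
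\end{assumption}

For a geodesic $\gamma$ on $[0,1]$ put $M(s)=\nabla^2L(\gamma(s),\dot\gamma(s))$. The second variation and its lowest value are
\[
\cB(e,w)=\int_0^1(e,\dot e)\cdot M(w,\dot w)\,ds,\qquad
\lambda(\gamma)=\inf\{\cB(w,w):w\in H^1_0,\ \norm w_2=1\}.
\]

\begin{assumption}[Non-conjugacy]\label{as:conj}
For some $0<\sigma\le1/(2\Lambda)$, every geodesic $\gamma$ with $\gamma(0)=a$, $|\gamma(1)-b|\le\sigma$ and $\cE(\gamma)\le\cE(\gamma_0)+1$ satisfies $|\lambda(\gamma)|\ge\sigma$. We call these geodesics \emph{admissible}.
\end{assumption}

Such a $\sigma$ exists whenever $a$ and $b$ are not conjugate. Otherwise, by compactness of the initial velocities, some geodesic from $a$ to $b$ has $\lambda(\gamma)=0$. Since $\cB$ is a compact perturbation of a coercive form, the infimum is then attained, and a minimizer is a Jacobi field vanishing at both ends.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $r,\Lambda,\sigma,\delta$. We assume $T\ge T_0$, where $T_0$ depends on the same four numbers. The proofs use only the following properties of $L$.
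\begin{itemize}
\item[(L1)] $L$ is $C^1$ and convex in $v$, with $|v|^2/C\le L\le C|v|^2$, $|L_v|\ge|v|/C$ and $\nabla L(x,0)=0$. For $z=(x,v)$, $z'=(x',v')$ and $\nu=|v|+|v'|$,
\[
|L_v(z)-L_v(z')|\le C(\nu|x-x'|+|v-v'|),\quad |L_x(z)-L_x(z')|\le C\nu(\nu|x-x'|+|v-v'|).
\]
\item[(L2)] The map $v\mapsto\mu=L_v(x,v)$ has an inverse $\mathcal V(x,\mu)$, which is Lipschitz in $(x,\mu)$ for bounded $\mu$. Along a geodesic, $L$ is constant.
\item[(L3)] Where $|v|$ is bounded above and away from zero, $L_{vv}\succeq I/\Lambda$ and the derivatives of $L$ up to order $r+2$ are bounded.
\end{itemize}
An admissible geodesic has $|\gamma(1)-a|\ge1/(2\Lambda)$ and bounded energy. Therefore $1/C\le|\dot\gamma|\le C$ and $|\ddot\gamma|\le C$. In particular, $M$ is Lipschitz and (L3) applies in a tube of fixed radius around $(\gamma,\dot\gamma)$.

\subsection{Derivation of GEODEC}

The GEORCE step omits the terms $L_{xx}$ and $L_{xv}$ of the Hessian, and their effect does not shrink with $h$. They do vary smoothly along the solution, however, so they can be recovered from a small fraction of the grid. GEODEC evaluates the true residual once per iteration and solves for the correction in a cheap model. Its parameters are
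\[
m=\lceil T^{1/8}\rceil,\qquad q=8(r+1),\qquad \ell=\lceil4q(r+1)/\delta\rceil .
\]
Let $H(z)$ be the symmetric part of the forward difference Jacobian of $\nabla L$ at $z$, with step $h^r/d$. It costs $2d+1$ evaluations. In the tube above each column has error $O(h^r/d)$, so
\begin{equation}\label{eq:H}
|H(z)-\nabla^2L(z)|\le Ch^r .
\end{equation}

\paragraph{The coarse grid.}
This grid has the nodes $s_i=h\lfloor iT/m\rfloor$, $0\le i\le m$, and its objects carry the subscript $m$. Its cells have lengths between $1/(2m)$ and $2/m$. Thus $X_m\subset X$ and
\begin{equation}\label{eq:inv}
\norm w\le\sqrt{2m}\,\norm w_2\qquad(w\in V_m).
\end{equation}
We write $w_c$ for the coarse interpolant of a curve $w$, and $w_f=w-w_c$. Algorithm~\ref{al:coarse} computes a coarse curve $y$, which then stays fixed.

\begin{algorithm}[ht]
\caption{Coarse phase}\label{al:coarse}
\begin{enumerate}
\item Set $y\leftarrow(\gamma_0)_c$.
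\item While $\norm{R_m(y)}_2>m^{-2}$, set $y\leftarrow y-R_m(y)/m$.
\item If $d>\sqrt T$, return $y$.
\item Compute the minimum $\hat\lambda$ of $\int J_mw\cdot H(J_my)J_mw$ over $w\in V_m$ with $\norm w_2=1$. If $\hat\lambda\ge0$, return $y$. Otherwise take a minimizer with $\ip{R_m(y)}w\le0$, set $y\leftarrow y+w/m$, and go to step 2.
\end{enumerate}
\end{algorithm}

\paragraph{An approximate inverse.}
Let $\bar G=L_{vv}(J_my)$, which is constant on coarse cells. For $w\in V_m\setminus\{0\}$ put $D(w)=(R_m(y+\eta w)-R_m(y))/\eta$ with $\eta=h/\norm w$, and put $D(0)=0$. For $g\in V$ define
\begin{equation}\label{eq:S}
w^0=0,\qquad w^{j+1}=w^j+\tfrac1m\big(g_c-D(w^j)\big),\qquad S(g)=w^{m^2}+\bar G^{-1}g_f .
\end{equation}
Since $g_f$ vanishes at the coarse nodes, $S(g)\in V$. Once the $m$ values of $\bar G$ are inverted, $S(g)$ costs $O(m^3)$ evaluations and $O(Td^2)$ operations. For a map $\Phi:X\to V$ and $u\in X$, let $\mathrm{Solve}(\Phi,u)$ be the result of $q$ steps $u\leftarrow u-S(\Phi(u))$.

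\paragraph{The sampled residual.}
Split $\{0,\dots,T-1\}$ into blocks of consecutive indices, with lengths between $\ell$ and $2\ell$. On each block, let $P$ be the least-squares projection of a sequence onto polynomials in $t$ of degree at most $r$. Let $\Pi$ be interpolation by such polynomials at the first $r+1$ indices of the block. The block length is bounded, so $P$ and $\Pi$ are bounded in the maximum norm. Given a reference curve $\bar x\in X$, let $\hat G$ on each block be $L_{vv}(J\bar x)$ at the first index. Define
\begin{equation}\label{eq:Rt}
\tilde R_{\bar x}(u)=K\big[\,\Pi\,\nabla L(PJu)+\big(0,\ \hat G(I-P)\dot u\big)\big].
\end{equation}
Setting up $\hat G$ costs at most $T/\ell$ evaluations. Each value of $\tilde R_{\bar x}$ then costs at most $(r+1)T/\ell$ evaluations and $O(Td^2)$ operations.

\paragraph{The interpolated Hessian.}
Suppose $\Delta<1/T$. Then $T/d>T^{1/r}\ge\ell$, so we can split the indices into blocks with lengths between $\ell d$ and $2\ell d$. On a block starting at $t_0$, let $\hat M_t$ be the polynomial of degree less than $r$ that interpolates $H((J\bar x)_t)$ at $t=t_0,t_0+d,\dots,t_0+(r-1)d$. Define
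\[
\hat A_{\bar x}e=K(\hat MJe).
\]
The set-up costs at most $r(2d+1)T/(\ell d)\le3rT/\ell$ evaluations. Applying $\hat A_{\bar x}$ costs $O(Td^2)$ operations and no evaluations. Algorithm~\ref{al:geodec} combines these pieces, and Table~\ref{tab:compare} compares it with other methods.

\begin{algorithm}[ht]
\caption{GEODEC}\label{al:geodec}
\begin{enumerate}
\item \textbf{Start-up.} Compute $y$ by Algorithm~\ref{al:coarse}, invert $\bar G$, and set $x^{(0)}=\mathrm{Solve}(\tilde R_y,y)$. Set up the model
\[
\hat R(u)=\hat A_{x^{(0)}}(u-x^{(0)})\ \text{ if }\Delta<1/T,\qquad \hat R(u)=\tilde R_{x^{(0)}}(u)\ \text{ otherwise}.
\]
\item \textbf{Iteration.} From $x=x^{(i)}$, evaluate $R(x)$ and set $x^{(i+1)}=x^+$, where
\[
x^+=\mathrm{Solve}(\Phi_x,x),\qquad \Phi_x(u)=R(x)+\hat R(u)-\hat R(x).
\]
\end{enumerate}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
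Method & Evaluations & Operations & Error $\epsilon$ becomes\\
\midrule
GEORCE, full step & $T$ & $O(Td^3)$ & $\Theta(\epsilon)$ in the worst case\\
Newton with difference Hessians & $\Theta(dT)$ & $O(Td^3)$ & $O(\epsilon^2)$\\
GEODEC, after start-up & $(1+\delta)T$ & $O(Td^2)$ & $O(\Delta\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Cost and effect of one iteration on a fine grid.}\label{tab:compare}
\end{table}

\subsection{Convergence results}

\paragraph{Global convergence.}
We show that the coarse phase ends near a geodesic with positive second variation. We begin by comparing discrete and continuous second variations.

\begin{lemma}\label{lem:forms}
Let $\gamma$ be admissible and let $(p,p')$ be $(2,2)$ or $(\infty,1)$. If $x\in X_\tau$ and $|\tau|+\norm{x-\gamma}$ is small enough, then for $e,w\in V_\tau$,
\begin{equation}\label{eq:form}
|\ip{R_\tau'(x)e}w-\cB(e,w)|\le C(|\tau|+\norm{x-\gamma})\norm e_p\norm w_{p'} .
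\end{equation}
For all curves $e,w$ that vanish at both ends,
\begin{equation}\label{eq:split}
\Big|\cB(e,w)-\cB(e_c,w_c)-\int\dot e_f\cdot M^{vv}\dot w_f\Big|\le\frac Cm\norm e_p\norm w_{p'} .
\end{equation}
\end{lemma}

\begin{proof}
We have $\ip{R_\tau'(x)e}w=\int J_\tau e\cdot\nabla^2L(J_\tau x)J_\tau w$ and $|\nabla^2L(J_\tau x)-M|\le C(|\tau|+\norm{x-\gamma})$. Also $J_\tau w-(w,\dot w)$ has $L^p$ norm at most $|\tau|\norm w_p$ for every $p$. H\"older's inequality gives \eqref{eq:form}.

The slope $\dot w_c$ is the cellwise mean of $\dot w$. So for every $p$ we have $\norm{w_c}_p\le\norm w_p$, $\norm{w_f}_p\le2\norm w_p$ and $\norm{w_f}_{L^p}\le C\norm w_p/m$. Expand $\cB(e_c+e_f,w_c+w_f)$. Every term with an undifferentiated $e_f$ or $w_f$ obeys the bound in \eqref{eq:split}. Apart from the two terms displayed there, only $\int\dot e_f\cdot(M^{vv}\dot w_c+M^{vx}w_c)$ and its mirror image remain. The first factor has mean zero on each coarse cell. The second is within $C\norm w_{p'}/m$ in $L^{p'}$ of a function that is constant on coarse cells. The mirror image is treated in the same way.
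\end{proof}

\begin{lemma}\label{lem:stable}
Let $\gamma$ be admissible with $\lambda(\gamma)\ge\sigma$. There is a constant $\rho_0>0$ such that for $|\tau|\le\rho_0$, on the set $\{x\in X_\tau:\norm{x-\gamma}\le\rho_0\}$, the map $R'_\tau$ is bounded and Lipschitz with constant $C$, and
\[
\ip{R_\tau'(x)w}w\ge\tfrac\sigma2\norm w_2^2,\qquad\norm{R_\tau'(x)^{-1}}\le C .
\]
If $\eta=|\tau|+|\gamma(1)-b|$ is small enough, then $R_\tau$ has a zero within $C\eta$ of $\gamma$. This includes the case $|\tau|=0$.
\end{lemma}

\begin{proof}
Boundedness and Lipschitz continuity follow from (L3), and coercivity from \eqref{eq:form}. By the Lax--Milgram theorem, $R_\tau'(x)e=g$ has a unique solution, with $\norm e_2\le C\norm g$. Write this equation using \eqref{eq:slope}. Every term other than $L_{vv}\dot e$, including the constant, is bounded pointwise by $C(\norm g+\norm e_2)$. Hence $\norm e\le C\norm g$.

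Let $\bar x\in X_\tau$ interpolate $\gamma(s)+s(b-\gamma(1))$, so that $\norm{\bar x-\gamma}\le C\eta$. The first variation at $\gamma$ vanishes, so $|\ip{R_\tau(\bar x)}w|\le C\eta\norm w_1$. By \eqref{eq:dual}, $\norm{R_\tau(\bar x)}\le C\eta$. For small $\eta$, the map $x\mapsto x-R_\tau'(\bar x)^{-1}R_\tau(x)$ is therefore a contraction of a ball of radius $O(\eta)$ around $\bar x$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $y\in X_m$ satisfy $E_m(y)\le\cE(\gamma_0)+\frac12$ and $\norm{R_m(y)}_2\le m^{-2}$. Then $\norm{y-\gamma}\le C/m$ for some admissible geodesic $\gamma$.
\end{lemma}

\begin{proof}
Let $z_i=(y_i,v_i)$ be the values of $J_my$, and $\mu_i=L_v(z_i)$. By \eqref{eq:inv} and \eqref{eq:slope},
\[
\mu_i=\mu_0+\sum_{0<j\le i}h_jL_x(z_j)+O(1/m).
\]
By (L1), $\sum h_j|v_j|^2\le C$. So all differences $\mu_i-\mu_0$ are bounded, and at least one $v_i$ is bounded. It follows that all $\mu_i$ and $v_i$ are bounded. With $\mu(s)=\mu_i$ on cell $i$, we obtain
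\[
\dot y=\mathcal V(y,\mu)+O(1/m),\qquad \mu(s)=\mu_0+\int_0^sL_x(y,\mathcal V(y,\mu))+O(1/m).
\]
The geodesic $\gamma$ with initial data $z_0$ has bounded momentum by (L2), and it solves these equations without the error terms. Gr\"onwall's inequality gives $\norm{y-\gamma}\le C/m$. In particular $|\gamma(1)-b|\le C/m$ and $\cE(\gamma)\le E_m(y)+C/m$, so $\gamma$ is admissible.
\end{proof}

Step 4 of Algorithm~\ref{al:coarse} escapes from saddle points, and it is skipped in very high dimension. We therefore suppose that
\begin{equation}\label{eq:alt}
d\le\sqrt T,\quad\text{or}\quad\lambda(\gamma)>0\text{ for all admissible }\gamma .
\end{equation}
For fixed $d$ the first alternative holds on all fine enough grids. The second corresponds to the standing assumption of \cite{georce} that critical points are local minima.

\begin{proposition}\label{prop:global}
Under \eqref{eq:alt}, Algorithm~\ref{al:coarse} stops after $O(T^{7/8})$ evaluations and $O(T^{3/4}d^3)$ operations. There are an admissible geodesic $\gamma^*$ from $a$ to $b$ with $\lambda(\gamma^*)\ge\sigma$, and a strict local minimizer $x^*$ of $E$, such that
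\[
\norm{y-\gamma^*}\le C/m,\qquad\norm{x^*-\gamma^*}\le Ch .
\]
\end{proposition}

\begin{proof}
By Jensen's inequality and (L1), the first curve satisfies $E_m(y)\le\cE(\gamma_0)+C/m$. We show that every step lowers $E_m$, so that this bound persists. By (L1), $R_m$ is bounded and Lipschitz in $\norm\cdot_2$ wherever $\norm{\dot y}_{L^2}$ is bounded. So a gradient step lowers $E_m$ by at least $\norm{R_m(y)}_2^2/(2m)\ge m^{-5}/2$.

When step 2 ends, Lemma~\ref{lem:shadow} provides an admissible $\gamma$. If $\lambda(\gamma)\ge\sigma$, the algorithm returns, because $\hat\lambda\ge\sigma/2$ by \eqref{eq:H} and \eqref{eq:form}. Otherwise $\lambda(\gamma)\le-\sigma$, and step 4 is executed by \eqref{eq:alt}. Choose $e$ with $\norm e_2=1$ and $\cB(e,e)\le-3\sigma/4$. Since $M^{vv}\succeq0$, \eqref{eq:split} gives $\cB(e_c,e_c)\le-3\sigma/4+C/m$. As $\norm{e_c}_2\le1$, we get $\hat\lambda\le-\sigma/2$. The step taken has $\norm{w/m}\le Cm^{-1/2}$, so $\ip{R_m'w}w\le-\sigma/4$ along it. It therefore lowers $E_m$ by at least $\sigma/(8m^2)$.

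Since $E_m\ge0$, there are $O(m^5)$ gradient steps and $O(m^2)$ executions of step 4. The former cost $O(m^6)$ evaluations. The latter cost $O(dm^3)$ evaluations and occur only if $d\le\sqrt T$. The operation count is $O(m^6d^2+m^5d^3)$.

At termination, $y$ is within $C/m$ of an admissible $\gamma$ with $\lambda(\gamma)\ge\sigma$. Lemma~\ref{lem:stable} with $|\tau|=0$ gives a Lipschitz critical point $\gamma^*$ of $\cE$ from $a$ to $b$, within $C/m$ of $\gamma$ and with positive second variation. Its momentum is Lipschitz by \eqref{eq:slope}, so it is a geodesic by (L2). Its energy is at most $\cE(\gamma_0)+C/m$. It is thus admissible, and $\lambda(\gamma^*)\ge\sigma$. Lemma~\ref{lem:stable} for $\gamma^*$ and the fine grid gives $x^*$.
\end{proof}

\paragraph{Local convergence.}
From now on $\cB$ and $M$ refer to $\gamma^*$. We write $z^*=Jx^*$ and $A=R'(x^*)$. Both $A$ and $A^{-1}$ are bounded by Lemma~\ref{lem:stable}.

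\begin{lemma}\label{lem:S}
For all $g\in V$, $\ \norm{S(g)-A^{-1}g}\le C\norm g/m$.
\end{lemma}

\begin{proof}
Let $A_m=R_m'(y)$ and $e=A_m^{-1}g_c+\bar G^{-1}g_f$. The two summands are $e_c$ and $e_f$, and $\norm e\le C\norm g$ by Lemma~\ref{lem:stable}. Let $w\in V$. By Lemma~\ref{lem:forms} and $|\bar G-M^{vv}|\le C/m$, the number $\ip{Ae}w$ differs by $O(\norm g\norm w_1/m)$ from
\[
\ip{A_me_c}{w_c}+\int\dot e_f\cdot\bar G\dot w_f=\ip{g_c}{w_c}+\ip{g_f}{w_f}=\ip gw .
\]
By \eqref{eq:dual}, $\norm{e-A^{-1}g}\le C\norm{Ae-g}\le C\norm g/m$.

It remains to compare $w^{m^2}$ with $e_c$. The operator $A_m$ is symmetric for $\ip\cdot\cdot$, with spectrum in $[\sigma/2,C]$. Moreover $\norm{D(w)-A_mw}_2\le Ch\norm w\le Cm^{-7}\norm w_2$ on $V_m$. Hence $\eta_j=\norm{w^j-e_c}_2$ satisfies
\[
\eta_{j+1}\le\Big(1-\frac\sigma{4m}\Big)\eta_j+Cm^{-8}\norm g .
\]
So $\eta_{m^2}\le C(e^{-\sigma m/4}+m^{-7})\norm g$, and \eqref{eq:inv} completes the proof.
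\end{proof}

Although $x^*$ approximates $\gamma^*$ only to first order, it is itself a smooth sequence.

\begin{lemma}\label{lem:smooth}
On any $n$ consecutive indices, each of the sequences $z^*_t$ and $\nabla L(z^*_t)$ is within $C(nh)^{r+1}$ of a polynomial of degree at most $r$. The sequence $\nabla^2L(z^*_t)$ is within $C(nh)^r$ of a polynomial of degree less than $r$.
\end{lemma}

\begin{proof}
Write $\partial z_t=(z_{t+1}-z_t)/h$. We use a discrete chain rule. Suppose that $\partial z,\dots,\partial^jz$ are bounded, and that $f$ has bounded derivatives up to order $j$ within a fixed distance of the points $z_t$. Then the differences of $f(z_t)$ up to order $j$ are bounded. This follows by induction on $j$ from the Leibniz rule and
\[
\partial[f(z)]_t=\int_0^1Df\big((1-\theta)z_t+\theta z_{t+1}\big)\,\partial z_t\,d\theta,
\]
because the averaged sequences have the same difference bounds and are within $O(h)$ of $z$.

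For $z=(x,v)$ and a nearby $z'$, let $\bar M$ be the mean of $\nabla^2L$ on the segment between them. Equation \eqref{eq:EL} says that $\partial z^*_t=\Psi(z^*_t,z^*_{t+1})$, where
\[
\Psi(z,z')=\big(v,\ (\bar M^{vv})^{-1}(L_x(z')-\bar M^{vx}v)\big).
\]
By (L3), $\Psi$ has bounded derivatives of orders $0,\dots,r$. So $\partial z^*$ is bounded, and the chain rule successively bounds $\partial^2z^*,\dots,\partial^{r+1}z^*$. It then bounds $\partial^{r+1}\nabla L(z^*)$ and $\partial^r\nabla^2L(z^*)$. Finally, a sequence with bounded $j$th difference is within $C(nh)^j$ of its interpolant at the first $j$ indices, as one sees by summing $j$ times.
\end{proof}

\begin{lemma}\label{lem:models}
For $u,\bar x\in X$ in a sufficiently small fixed ball around $x^*$,
\begin{align}
\norm{\tilde R_{\bar x}(x^*)}&\le Ch^{r+1},\label{eq:m1}\\
\norm{\tilde R_{\bar x}'(u)-A}&\le C(h+\norm{u-x^*}+\norm{\bar x-x^*}),\label{eq:m2}\\
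\norm{\hat A_{\bar x}-A}&\le C((dh)^r+\norm{\bar x-x^*})\qquad\text{if }\Delta<1/T.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
The bounded operators $P$ and $\Pi$ reproduce polynomials of degree at most $r$. By Lemma~\ref{lem:smooth}, $(I-P)z^*$ and $(I-\Pi)\nabla L(z^*)$ are $O(h^{r+1})$. So at $u=x^*$ the bracket in \eqref{eq:Rt} equals $\nabla L(z^*)+O(h^{r+1})$. Since $K\nabla L(z^*)=0$, this proves \eqref{eq:m1}.

Let $\eta=h+\norm{u-x^*}+\norm{\bar x-x^*}$. On each block let $M_0$ be the first value of $\nabla^2L(z^*)$. Both $\nabla^2L(z^*)$ and $\nabla^2L(PJu)$ equal $M_0+O(\eta)$, and $\hat G=M_0^{vv}+O(\eta)$. Since $\Pi M_0P=M_0P$,
\[
\tilde R_{\bar x}'(u)e-Ae=K\big[(0,M_0^{vv}(I-P)\dot e)-M_0(I-P)Je\big]+O(\eta\norm e).
\]
The position component of $(I-P)Je$ is $O(h\norm e)$, because $e$ varies by that much on a block. The bracket therefore equals $(-M_0^{xv}(I-P)\dot e,\,0)+O(h\norm e)$. The sequence $M_0^{xv}(I-P)\dot e$ sums to zero on each block, so its weighted partial sums in \eqref{eq:slope} are $O(h\norm e)$. This proves \eqref{eq:m2}.

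The Lagrange polynomials used for $\hat M$ are bounded by $(2\ell)^{r-1}$ on their block, whatever $d$ is. By Lemma~\ref{lem:smooth} and \eqref{eq:H}, $|\hat M_t-\nabla^2L(z^*_t)|\le C((dh)^r+\norm{\bar x-x^*})$ for all $t$. This proves \eqref{eq:m3}.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $\norm{u-x^*}\le\epsilon$ and $\eta=1/m+\epsilon$. Suppose that $\norm{\Phi'-A}=O(\eta)$ on the ball of radius $\epsilon$ around $x^*$, and that $\norm{\Phi(x^*)}=O(\eta\epsilon)$. If $\eta$ is small enough, then
\[
\norm{\mathrm{Solve}(\Phi,u)-x^*}\le C\norm{\Phi(x^*)}+C(h^{r+1}+\epsilon^q)\epsilon .
\]
\end{lemma}

\begin{proof}
On the ball, $\Phi(u)=\Phi(x^*)+A(u-x^*)+O(\eta\norm{u-x^*})$. By Lemma~\ref{lem:S},
\[
\norm{u-S(\Phi(u))-x^*}\le C\norm{\Phi(x^*)}+C\eta\norm{u-x^*}.
\]
For small $\eta$ the right side is at most $\epsilon$, so all inner iterates stay in the ball. After $q$ steps the error is at most $2C\norm{\Phi(x^*)}+(C\eta)^q\epsilon$. Now use $m^{-q}\le h^{r+1}$.
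\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:reg} and~\ref{as:conj} hold, and let $\Delta$ be given by \eqref{eq:Delta}. There are $C,T_0,\rho>0$, depending only on $r,\Lambda,\sigma,\delta$, with the following property. For every $T\ge T_0$ satisfying \eqref{eq:alt}, there is a strict local minimizer $x^*$ of $E$, within $C/T$ of a geodesic from $a$ to $b$ with positive second variation, such that:
\begin{enumerate}
\item[(a)] The start-up uses at most $\delta T$ evaluations and $O(Td^2+T^{3/4}d^3)$ operations, and
\[
\norm{x^{(0)}-x^*}\le CT^{-r-1}.
\]
\item[(b)] An iteration uses $O(Td^2)$ operations and at most $(1+\delta)T$ evaluations. If $\Delta<1/T$, it uses $T+O(T^{3/8})$ evaluations. For every $x\in X$ with $\norm{x-x^*}\le\rho$,
\[
\norm{x^+-x^*}\le C\big(\Delta+\norm{x-x^*}\big)\norm{x-x^*}.
\]
\item[(c)] The iterates converge to $x^*$, and for every $i\ge0$,
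\[
\norm{x^{(i+1)}-x^*}\le C\Delta\,\norm{x^{(i)}-x^*}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x^*$ from Proposition~\ref{prop:global}.

(a) We have $\norm{y-x^*}\le C/m$. By \eqref{eq:m1} and \eqref{eq:m2}, Lemma~\ref{lem:solve} applies to $\Phi=\tilde R_y$ with $\epsilon=C/m$, and gives the error bound. The $q$ values of $\tilde R_y$ cost at most $q(r+1)T/\ell\le\delta T/4$ evaluations. Setting up $\tilde R_y$ and $\hat R$ costs at most $(3r+1)T/\ell\le\delta T/4$. The coarse phase and the applications of $S$ cost $O(T^{7/8})$. The operation count is the sum of those given above.

(b) Let $\epsilon=\norm{x-x^*}$. Since $\Delta\ge h^r$, part (a) gives $\norm{x^{(0)}-x^*}\le\Delta$. By \eqref{eq:m2} or \eqref{eq:m3}, $\norm{\hat R'-A}\le C(\Delta+\epsilon)$ on the ball of radius $\epsilon$ around $x^*$. Also $\norm{R'-A}\le C\epsilon$ there. Therefore
\[
\norm{\Phi_x(x^*)}=\norm{(R-\hat R)(x)-(R-\hat R)(x^*)}\le C(\Delta+\epsilon)\epsilon ,
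\]
and Lemma~\ref{lem:solve} gives the estimate. The iteration needs $T$ evaluations for $R(x)$ and $O(m^3)$ for $S$. The $q$ values of $\hat R$ need at most $\delta T/4$, and none if $\Delta<1/T$.

(c) If $\norm{x^{(i)}-x^*}\le\Delta$, then (b) multiplies the error by at most $2C\Delta\le1/2$. The claim follows by induction.
\end{proof}

\paragraph{Optimality.}
Let $a=0$ and $b=e_1$, and let $\gamma_0$ be the segment between them. Let $\cG_{r,d}$ be the class of smooth Riemannian metrics on $\R^d$ with
\[
|D^j(G-I)|\le1/20\qquad(0\le j\le r+2).
\]
The second derivative of $L$ in the direction $(w,\dot w)$ is $\dot w^\top G\dot w+2\dot w^\top DG[w]v+\frac12v^\top D^2G[w,w]v$. So on curves with $\norm{\dot x}_{L^2}\le2$, the discrete and continuous second variations are at least $\frac{13}{20}\norm w_2^2$. All other curves have energy above $1.9>\cE(\gamma_0)+1$. Hence $E$ has a unique minimizer $x^*_G$, which is its only critical point with $\norm{\dot x}_{L^2}\le2$. Theorem~\ref{thm:upper} applies to the whole class, in every dimension, with $\Lambda=2$, $\sigma=1/4$ and $x^*=x^*_G$.

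The lower bound uses a subfamily. Write $x=(\alpha,\zeta)\in\R\times\R^{d-1}$. Let $\chi(x)$ be a fixed smooth function of $|x|^2$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/3$. For vectors $|f_t|\le1$ and symmetric matrices $|Q_t|\le1$, set
\begin{equation}\label{eq:hard}
\begin{gathered}
G=\operatorname{diag}\big((1+U)^{-1},I\big),\qquad U(x)=\sum_{t=1}^{T-1}\chi(Tx-te_1)\,U_t(\zeta),\\
U_t(\zeta)=\beta h^r\big(hf_t\cdot\zeta+\tfrac12\zeta^\top Q_t\zeta\big).
\end{gathered}
\end{equation}
The terms of $U$ are supported in the disjoint closed balls $\mathcal D_t$ of radius $h/3$ around $the_1$. Each is $\beta h^{r+2}$ times a function of $Tx$ whose derivatives are bounded independently of $d$ and $T$. So $G\in\cG_{r,d}$ for a suitable $\beta=\beta(r)\in(0,1]$.

Let $\Gamma$ be the inverse of the negative second difference quotient with zero boundary values:
\[
(\Gamma\varphi)_t=h\sum_{j=1}^{T-1}\min(th,jh)\big(1-\max(th,jh)\big)\varphi_j .
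\]

\begin{lemma}\label{lem:hard}
Let $T$ exceed an absolute constant. Let $U,U'$ be of the form \eqref{eq:hard}, and let $\zeta,\zeta'$ be the last $d-1$ components of the corresponding minimizers. Then $|\zeta_t|\le h/8$. Put $\varphi_t=\nabla U_t'(\zeta_t)-\nabla U_t(\zeta_t)$. If $|\varphi_t|\le\epsilon$ and $|U_t'(\zeta_t)-U_t(\zeta_t)|\le\epsilon$ for all $t$, then
\[
\max_t\big|\zeta'_t-\zeta_t-\tfrac12(\Gamma\varphi)_t\big|\le Ch\epsilon
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
On sequences with $\max|\zeta_t|\le h/8$ define
\[
\mu(\zeta)=\Big(1+h\sum_tU_t(\zeta_t)\Big)^{-1},\qquad \mathcal T(\zeta)=\tfrac12\mu(\zeta)^2\,\Gamma\big(\nabla U_t(\zeta_t)\big).
\]
On this set $|U_t|\le h^{r+2}$, $|\nabla U_t|\le2h^{r+1}$ and $|\nabla^2U_t|\le h^r$. So $\mathcal T$ has values $O(h^2)$ and Lipschitz constant $O(h)$ in the maximum norm, and it has a fixed point $\zeta$. Put $U_0=0$, $\alpha_0=0$ and $\alpha_{t+1}=\alpha_t+h\mu(1+U_t(\zeta_t))$. Then $\alpha_T=1$ and $\alpha_t=th+O(h^3)$. Hence $U=U_t$ near the node $(\alpha_t,\zeta_t)$.

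At each node, the first component of $L_v$ is the constant $\mu$, and $L_x=(0,-\frac12\mu^2\nabla U_t(\zeta_t))$. The fixed point equation thus gives \eqref{eq:EL}. The speed of the polygon is $1+O(h)$, so it is $x^*_G$.

Let $\mathcal T'$ be the corresponding map for $U'$. At $\zeta$, the two factors $\mu$ are $1+O(h^3)$ and differ by $O(\epsilon)$. Therefore $\mathcal T'(\zeta)-\mathcal T(\zeta)=\frac12\Gamma\varphi+O(h\epsilon)$. Also $\mathcal T'(\zeta')-\mathcal T'(\zeta)=O(h\max_t|\zeta'_t-\zeta_t|)$. Adding these relations gives first $\zeta'-\zeta=O(\epsilon)$ and then the claim.
\end{proof}

In the next theorem an evaluation may return $G(x)$ and the whole derivative $DG(x)$, at any adaptively chosen point. Memory and arithmetic are unrestricted.

\begin{theorem}\label{thm:lower}
There are $c=c(r)>0$ and $T_1=T_1(\delta)$ with the following property. Let $T\ge T_1$, let $k\ge1$ be an integer, and let $d\ge1+128k/\delta$. For every deterministic algorithm with at most $k(1-\delta)T$ evaluations, there is $G\in\cG_{r,d}$ for which the output $\hat x$ satisfies
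\[
\max_t|\hat x_t-x^*_{G,t}|\ \ge\ \frac1T\Big(\frac{c\,\delta^4}{k\,T^r}\Big)^k .
\]
\end{theorem}

\begin{proof}
Put $c=2^{-17}\beta$ and $\rho_j=h(c\delta^4h^r/k)^j$. Divide the queries into $k$ rounds of $n=\lceil(1-\delta)T\rceil$ each, adding dummy queries if necessary. The adversary keeps a metric of the form \eqref{eq:hard}, starting with $f_t=0$ and $Q_t=0$. It answers with this metric during a round and changes it at the end of the round. Let $\zeta$ denote the last $d-1$ components of the current minimizer. Let $Y_t\subset\R^{d-1}$ be the span of the $\zeta$-components of all queries made so far in $\mathcal D_t$. We arrange that after round $j$:
\begin{itemize}
\item[(I$_j$)] The metric agrees with all answers given, $|f_t|\le1$, $|Q_t|\le(j-1)/k$, and $\operatorname{dist}(\zeta_t,Y_t)\ge\rho_j$ for all but at most $\delta T/2$ indices $t\in\{1,\dots,T-1\}$.
\end{itemize}

\emph{A direction that few balls have seen.} Suppose the queries of round $j$ have been made, and let $P_t$ be the orthogonal projection onto $Y_t^\perp$. The matrix $\sum_t(I-P_t)$ has trace at most $kT$. So some unit vector $w$ satisfies
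\[
\sum_t|w-P_tw|^2\le\frac{kT}{d-1}\le\frac{\delta T}{128}.
\]
Call $t$ \emph{good} if $|w-P_tw|\le1/4$ and $\delta/16\le th\le1-\delta/16$. Each condition excludes at most $\delta T/8$ indices. Let $B$ consist of the good $t$ such that $\mathcal D_t$ was not queried in round $j$ and, if $j\ge2$, $t$ was not an exception in (I$_{j-1}$). For large $T$,
\[
\#B\ge T-1-n-\tfrac14\delta T-\tfrac12\delta T\ge\tfrac18\delta T .
\]

\emph{An invisible change.} Let $\vartheta\in[0,1]$. If $j=1$, set $f_t=\vartheta w/k$ for $t\in B$. These balls contain no query, so no answer changes, and $P_t=I$ for them.

If $j\ge2$, then $|P_t\zeta_t|\ge\rho_{j-1}$ for $t\in B$, because $Y_t$ did not change in this round. There is then a symmetric matrix $D_t$ with
\[
|D_t|\le1,\qquad D_tY_t=0,\qquad D_t\zeta_t=\rho_{j-1}P_tw .
\]
Indeed, on $Y_t^\perp$ take a suitable multiple of a symmetric orthogonal map that sends the direction of $P_t\zeta_t$ to that of $P_tw$. Add $\vartheta D_t/k$ to $Q_t$ for $t\in B$. The quadratic form of $D_t$ and its gradient vanish on $Y_t$, so $G$ and $DG$ are unchanged at every earlier query.

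\emph{Its effect on the minimizer.} Let $\epsilon=\beta h^r\rho_{j-1}/k$. In both cases Lemma~\ref{lem:hard} applies, with $\varphi_t=\vartheta\epsilon P_tw$ on $B$ and $\varphi_t=0$ elsewhere. The new minimizer is
\begin{equation}\label{eq:move}
\zeta_t(\vartheta)=\zeta_t+\tfrac12\vartheta\epsilon\,\psi_t+O(h\epsilon),\qquad \psi=\Gamma\big(\mathbf 1_B(t)P_tw\big).
\end{equation}
The entries of $\Gamma$ are nonnegative, so $\psi_t$ equals $(\Gamma\mathbf 1_B)_t$ times a vector within $1/4$ of $w$. For good $t$ we have $(\Gamma\mathbf 1_B)_t\ge(\delta/8)(\delta/16)^2$ and $|P_tw|\ge3/4$. Hence
\[
|P_t\psi_t|\ge\omega:=2^{-12}\delta^3\qquad\text{for all good }t.
\]
For each good $t$, the set of $\vartheta$ with $|P_t(\zeta_t+\frac12\vartheta\epsilon\psi_t)|<\epsilon\omega\delta/16$ has length at most $\delta/4$. By averaging, some $\vartheta\in[0,1]$ lies in at most $\delta T/4$ of these sets. The adversary chooses it. For all other good $t$, \eqref{eq:move} gives
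\[
|P_t\zeta_t(\vartheta)|\ge\epsilon\omega\delta/32=\rho_j
\]
once $T\ge T_1(\delta)$. There are at most $\delta T/4+\delta T/4$ exceptions, so (I$_j$) holds.

\emph{The last round.} In round $k$, the metrics with $\vartheta=0$ and $\vartheta=1$ both agree with all answers, so the algorithm returns the same output for both. By \eqref{eq:move}, their minimizers differ at a good index by at least $\epsilon\omega/4\ge2\rho_k$. For one of them the error is at least $\rho_k$.
\end{proof}

\begin{corollary}\label{cor:minimax}
(i) Let $\kappa>0$ not be an integer, let $k=\lceil\kappa\rceil$, and fix $d\ge1+128k^2/(k-\kappa)$. As $T\to\infty$, the smallest worst-case error over $\cG_{r,d}$ of a deterministic algorithm with at most $\kappa T$ evaluations is
\[
\Theta\big(T^{-1-r\lceil\kappa\rceil}\big),
\]
both in $\norm\cdot$ and in the maximum norm, and GEODEC attains this order. For $r=1$ the constants do not depend on $d$.

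(ii) Fix $p>1$ and $n,C_1,\rho_1>0$. No deterministic iteration with at most $nT$ evaluations per step satisfies $\norm{x^+-x_G^*}\le C_1\norm{x-x^*_G}^p$ on the ball of radius $\rho_1$ around $x^*_G$, for all large $T$, all $d$ and all $G\in\cG_{r,d}$.
\end{corollary}

\begin{proof}
(i) Theorem~\ref{thm:lower} with $\delta=1-\kappa/k$ gives the lower bound. For the upper bound, run the start-up and $k-1$ iterations with $\delta=(\kappa-k+1)/k$. This takes at most $(k-1+k\delta)T=\kappa T$ evaluations. The error is at most $CT^{-r-1}(C\Delta)^{k-1}$, and $\Delta=1/T$ when $r=1$.

(ii) Fix a large $T$ and start the iteration at the curve $x^{(0)}$ of Theorem~\ref{thm:upper}. After $i$ steps it has used at most $(ni+1)T$ evaluations, and its error is $O(2^{-p^i})$ uniformly in $d$. Theorem~\ref{thm:lower}, with $\delta=1/2$, $k=2\lceil ni+1\rceil$ and $d$ large, gives an error of at least $e^{-O(i\log i)}$. This is a contradiction for large $i$.
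\end{proof}

Some condition on $d$ is needed in Theorem~\ref{thm:lower}. For fixed $d$ and $k\to\infty$, Newton's method with difference Hessians eventually beats every linear rate.

\section{Extension to Finslerian geometry}

For a Finsler metric $F$, not necessarily reversible, let $L=F^2/2$. The fundamental tensor is $G(x,v)=L_{vv}(x,v)$. An evaluation at $v\ne0$ returns $G(x,v)$ and $L_x(x,v)$. Euler's identity gives $L_v=Gv$ and $L=\frac12v^\top Gv$. At $v=0$ both $L$ and $\nabla L$ vanish, and no evaluation is needed. Algorithms~\ref{al:coarse} and~\ref{al:geodec} are written in terms of $L$ and need no change.

\begin{theorem}\label{thm:finsler}
Replace the conditions on $G$ in Assumption~\ref{as:reg} by the following: $L$ is $C^{r+2}$ for $v\ne0$, its derivatives of orders $0,\dots,r+2$ are bounded by $\Lambda$ on $\{|v|=1\}$, and $L_{vv}\succeq I/\Lambda$. Then Theorem~\ref{thm:upper} holds for $F$.
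\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:upper} uses second and higher derivatives of $L$ only in tubes around admissible geodesics, and these tubes avoid $v=0$. So it suffices to check (L1)--(L3).

Since $L$ is positively $2$-homogeneous in $v$, a derivative of order at most $r+2$ with $j$ differentiations in $v$ is bounded by $\Lambda|v|^{2-j}$. This gives (L3). It also shows that $\nabla L$ extends continuously by zero to $v=0$, and integration along segments gives the upper bounds in (L1). Integrating $L_{vv}$ along a segment gives
\[
(L_v(x,v)-L_v(x,v'))\cdot(v-v')\ge|v-v'|^2/\Lambda .
\]
This yields convexity and the lower bounds in (L1). It also shows that $L_v(x,\cdot)$ is a bijection with a $\Lambda$-Lipschitz inverse. Together with $|L_{vx}|\le\Lambda|v|$, this makes $\mathcal V$ Lipschitz for bounded $\mu$. Finally, the conserved Hamiltonian $v\cdot L_v-L$ equals $L$, which completes (L2).
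\end{proof}

Riemannian metrics are Finsler metrics, so by Theorem~\ref{thm:lower} the powers of $T$ are optimal here as well.

\section{Conclusion}

With about one first-order evaluation per grid point, the best contraction factor for discrete geodesics of a $C^{r+2}$ metric has order $T^{-r}$, in the sense of Corollary~\ref{cor:minimax}. GEODEC attains this order from an arbitrary initial curve when the end points are not conjugate. It keeps the factor $O(1/T)$ uniformly in the dimension under \eqref{eq:alt}, and an iteration costs $O(Td^2)$ operations.

\textbf{Limitations:} The results are asymptotic in $T$. The parameters were chosen to keep the proofs short, so $T_0$ and $C$ are large, and we report no experiments. As in \cite{georce}, the error is measured against the discrete minimizer, which is itself within $O(1/T)$ of a geodesic. The lower bound covers deterministic algorithms and a number of sweeps up to a multiple of $d$. We have not determined the minimax error for integer $\kappa$, its dependence on $d$ when $r\ge2$, or the gain from randomization.

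\begin{thebibliography}{99}
\bibitem{georce} F.~M.~Rygaard and S.~Hauberg. GEORCE: A fast new control algorithm for computing geodesics. arXiv:2505.05961, 2025.
\bibitem{neuberger} J.~W.~Neuberger. \emph{Sobolev Gradients and Differential Equations}. Lecture Notes in Mathematics 1670, Springer, 1997.
\bibitem{rw} M.~Rumpf and B.~Wirth. Variational time discretization of geodesic calculus. \emph{IMA J. Numer. Anal.} 35, 2015.
\bibitem{fm} F.~M.~Rygaard, S.~Hauberg and S.~Markvorsen. Simultaneous optimization of geodesics and Fr\'echet means. arXiv:2511.04301, 2025.
\bibitem{abpr} E.~L.~Allgower, K.~B\"ohmer, F.~A.~Potra and W.~C.~Rheinboldt. A mesh-independence principle for operator equations and their discretizations. \emph{SIAM J. Numer. Anal.} 23, 1986.
\bibitem{dhv} A.~L.~Dontchev, W.~W.~Hager and V.~M.~Veliov. Uniform convergence and mesh independence of Newton's method for discretized variational problems. \emph{SIAM J. Control Optim.} 39, 2000.
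\bibitem{db} J.~C.~Dunn and D.~P.~Bertsekas. Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems. \emph{J. Optim. Theory Appl.} 63, 1989.
\bibitem{brakhage} H.~Brakhage. \"Uber die numerische Behandlung von Integralgleichungen nach der Quadraturformelmethode. \emph{Numer. Math.} 2, 1960.
\bibitem{atkinson} K.~E.~Atkinson. Iterative variants of the Nystr\"om method for the numerical solution of integral equations. \emph{Numer. Math.} 22, 1973.
\bibitem{hackbusch} W.~Hackbusch. Error analysis of the nonlinear multigrid method of the second kind. \emph{Aplikace matematiky} 26:18--29, 1981.
\bibitem{stetter} H.~J.~Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.} 29, 1978.
\bibitem{yserentant} H.~Yserentant. On the multi-level splitting of finite element spaces. \emph{Numer. Math.} 49, 1986.
\bibitem{kk} D.~A.~Knoll and D.~E.~Keyes. Jacobian-free Newton--Krylov methods: a survey of approaches and applications. \emph{J. Comput. Phys.} 193, 2004.
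\bibitem{ms} J.~J.~Mor\'e and D.~C.~Sorensen. On the use of directions of negative curvature in a modified Newton method. \emph{Math. Program.} 16, 1979.
\bibitem{kacewicz} B.~Kacewicz. Complexity of nonlinear two-point boundary-value problems. \emph{J. Complexity} 18, 2002.
\bibitem{ny} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{Advances in Neural Information Processing Systems} 29, 2016. arXiv:1605.08003.
\bibitem{eisenhart} L.~P.~Eisenhart. Dynamical trajectories and geodesics. \emph{Ann. of Math.} 30, 1928.
\end{thebibliography}

\end{document}
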